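# Stable Apart, Unstable Together: Equilibria of GSP with Mixed Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized second price (GSP) auction has a pure Nash equilibrium when all bidders are *utility maximizers*, and it is truthful when all are *value maximizers*. We ask whether it still has an equilibrium when both classes are present. We assume complete information, pure strategies, strictly ordered click-through rates, and no bids above value.

For distinct values, an equilibrium in which value maximizers bid truthfully is guaranteed if and only if there are at most three slots. With at most one value maximizer, it is guaranteed if and only if the rates above the lowest slot are log-convex. For geometric rates with ratio $r$ we prove three further results, which hold even if value maximizers may shade their bids. First, an $r$-approximate equilibrium exists whenever values are distinct, and no smaller factor works for all numbers of slots. Second, a market with $K$ slots and $K+1$ bidders, with independent uniform values and random classes, has an equilibrium with probability exponentially small in $K$. Third, deciding whether an equilibrium exists is NP-complete for $r=2$.

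## Introduction

Search and shopping platforms sell much of their advertising through GSP, and auction theory offers two reasons to expect bids in this auction to settle. The first treats each advertiser as a *utility maximizer* (UM), who maximizes value minus payment. GSP then has an envy-free equilibrium with the Vickrey–Clarke–Groves (VCG) outcome (Edelman, Ostrovsky, and Schwarz 2007; Varian 2007). The second treats each advertiser as a *value maximizer* (VM), who wants the highest slot she can afford. Truthful bidding is then a dominant strategy (Aggarwal et al. 2009; Wilkens, Cavallo, and Niazadeh 2017). In both cases there is a pure equilibrium in which nobody bids above her value.

Lv et al. (2023) observed that auto-bidding puts both classes into the same auction. They designed a truthful mechanism for this setting, called MPR, whose prices combine those of VCG and GSP. A platform may prefer to keep GSP, however, and the failure of truthfulness is a weak argument against doing so, because GSP was never truthful for UMs. This leads to a more basic question: *does GSP have an equilibrium at all when UMs and VMs compete?*

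We show that it often does not. Call an equilibrium *sincere* if every VM plays her dominant strategy and bids her value. Our results concern pure strategies without overbidding and strictly ordered click-through rates (CTRs). The existence statements assume distinct values.

- **Exact existence.** Sincere equilibria always exist with at most three slots. They can fail to exist for *every* CTR vector with four or more (Theorem 1, Corollary 1). With at most one VM, they are guaranteed exactly when the CTRs above the lowest slot are log-convex (Theorem 3).
- **Approximate existence.** The MPR ranking supports a sincere approximate equilibrium, with factor at most the largest ratio of adjacent CTRs (Theorem 2). For geometric CTRs this factor is optimal as the number of slots grows, even among equilibria that are not sincere (Theorem 4).
- **Typical markets.** For geometric CTRs and $K+1$ bidders with independent uniform values and random classes, an equilibrium exists with probability $e^{-\Omega(K)}$ (Theorem 5). Any fixed share of VMs strictly between 0 and 1 has this effect.
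- **Complexity.** Deciding existence is NP-complete, even when each slot has twice the CTR of the next lower one (Theorem 6).

The cause is that each GSP bid also sets the price of the slot above it. In the classical equilibrium, every bid is chosen so that this price creates no envy. The price needed above a VM can exceed her value, and then she cannot set it. The resulting bargain draws a higher UM down, which pushes other VMs up and makes them worth outbidding for a lower UM.

## The Model

We use the model and bottom-up indexing of Lv et al. (2023). There are $K$ slots with CTRs $0<x_1<\dots<x_K$, and a dummy slot with $x_0=0$. Scaling all CTRs changes nothing, so we call them *geometric* with ratio $r>1$ if $x_k=r^{k-1}$ for $k\ge1$. There are $n>K$ bidders. Bidder $i$ has a value $v_i\ge0$ per click and is either a UM or a VM. Values and classes are common knowledge among the bidders.

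Each bidder submits a bid in $[0,v_i]$. Excluding overbids is standard in the analysis of GSP (Caragiannis et al. 2015), and a VM who overbids risks a price she cannot afford. GSP ranks the bids, breaking ties by an arbitrary fixed priority order. Let $\pi_k$ be the bidder in slot $k$ and $\beta_k$ her bid, where $\pi_0$ is the highest loser. Slot $k$ costs $\beta_{k-1}$ per click.

**Definition 1 (Utilities).** A bidder with value $v$ in slot $k\ge 1$ has utility $(v-\beta_{k-1})x_k$ if she is a UM, and $vx_k$ if she is a VM. Losers have utility 0.

The price of a slot to a bidder depends only on the other bids, so a VM's secondary preference for low prices plays no role. Bidding her value is always a best response for her.

**Definition 2 (Equilibrium).** For $\alpha\ge1$, a bid profile is an *$\alpha$-equilibrium* if no bidder can obtain more than $\alpha$ times her utility by changing her bid. An *equilibrium* is a 1-equilibrium. A profile is *sincere* if every VM bids her value.

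We work with the following conditions, which do not refer to tie-breaking.

**Definition 3 (Stability).** A ranking, together with admissible bids weakly ordered according to it, is *$\alpha$-stable* if the following hold for every bidder. Here $v$ is her value, $u$ her utility and $k$ her slot, with $k=0$ for losers.

- **(V)** If she is a VM or a loser, then $\beta_l\ge v$ for all $l>k$.
- **(D)** If she is a UM, then $\alpha u\ge (v-\beta_{l-1})x_l$ for all $1\le l<k$.
- **(U)** If she is a UM, then $\alpha u\ge (v-\beta_l)x_l$ for all $l>k$.

We say *stable* when $\alpha=1$.

**Lemma 1.** *A sincere bid profile whose GSP ranking is $\alpha$-stable is an $\alpha$-equilibrium. Conversely, every $\alpha$-equilibrium is $\alpha$-stable, provided that $\alpha=1$ or the CTRs are geometric with ratio $r>\alpha$.*

*Proof.* A bidder who moves down to slot $l$ pays $\beta_{l-1}$, and one who moves up to slot $l$ pays $\beta_l$. This gives the first claim.

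Conversely, if the price in question is below her value, she can bid slightly above it. She then obtains slot $l$ or a higher slot at that price. This gives (D), (U), and (V) for losers. A winning VM who violates (V) can in the same way multiply her utility by at least $x_{k+1}/x_k>\alpha$. ∎

**Lemma 2.** *Fix the CTRs, the classes and $\alpha$. If a value profile admits no $\alpha$-stable ranking and bids, then neither does any sufficiently close value profile. The same holds for sincere bids.*

*Proof.* Take a convergent sequence of value profiles that admit such rankings and bids. Along a subsequence, the ranking is constant and the bids converge. All conditions are weak inequalities or equalities, so they hold in the limit. ∎

Thus our counterexamples may use equal values: each extends to an open set of value profiles, and hence to distinct positive values.

All of them have $n=K+1$. By (V), the loser then has the lowest value, and *nobody is ranked above a VM of strictly higher value*. We often include a single bidder of value 0, called the *anchor*. She must occupy slot 0, so $\beta_0=0$.

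## Warming Up: Two UMs and Two VMs

**Theorem 1.** *For every CTR vector with $K\ge4$, there is an open set of markets with no sincere equilibrium.*

*Proof.* Choose $\mu_1\in(x_1/x_3,\;x_1/x_2)$, and then $\mu_2$ slightly above $x_1/x_4$, so that

$$\max\{\mu_1x_2,\ \mu_2x_3\}<x_1<\mu_2x_4<\mu_1x_3. \tag{1}$$

Take an anchor, two VMs with values $1-\mu_1<1-\mu_2$, two UMs with value 1, and $K-4$ VMs with values above 1. Suppose some ranking with sincere bids is stable. The last $K-4$ VMs take the top slots, and the first two VMs appear in order of value.

If the lower UM is in slot 2 or 3, her utility is $\mu_1x_2$ or $\mu_2x_3$. Both are below $x_1$, contrary to (D). So she is in slot 1, with utility $x_1$.

If the second VM is in slot 4, then (U) fails for this UM, since $\mu_2x_4>x_1$. Hence the two VMs are in slots 2 and 3, and the other UM is in slot 4 with utility $\mu_2x_4$. Slot 3 offers her $\mu_1x_3$, contrary to (D). Lemmas 1 and 2 complete the proof. ∎

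**Example 1.** Let the CTRs be $0.1,0.2,0.3,0.4$. Take an anchor, VMs with values 55 and 70, and two UMs with value 100. The lower UM earns 10 in slot 1 but only 9 in slot 2 or 3, so she takes slot 1. She would earn 12 by displacing a VM from slot 4, so the other UM must hold that slot. That UM earns 12 there, but would earn 13.5 by dropping to slot 3.

## General Markets

### Approximate Equilibria from MPR

Throughout this subsection, except in the counterexample for Theorem 3, values are distinct. Place the bidder with the $(K+1)$th highest value in slot 0. Given a ranking, define total prices $P_k$ and a line for each bidder, from the bottom up:

- The bidder in slot 0 and every VM have the line $\ell(x)=vx$, where $v$ is the bidder's value.
- $P_k$ is the maximum of $\ell(x_k)$ over the lines of the bidders in slots $0,\dots,k-1$. We write $p_k=P_k/x_k$.
- A UM with value $v$ in slot $k\ge1$ has the line $\ell(x)=P_k+v(x-x_k)$.

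These are the prices of MPR, written as an upper envelope. The next lemma and its insertion procedure are essentially due to Lv et al. (2023). We include a proof because we break ties upward and need a strict inequality.

**Lemma 3.** *The $K$ bidders of highest value can be ranked, with each class in order of value, so that for every $k\ge1$:*

*(a) $p_k<v_{\pi_k}$;*

*(b) if $\pi_k$ is a UM with line $\ell$, then $\ell(x_l)\le P_l$ for all $l\ge1$, with equality at $l=k+1$ if $k<K$.*

Property (b) says that no UM prefers another slot at the prices $P$.

*Proof.* Put the VMs into the lowest slots in order of value. Then (a) holds. Insert the UMs in increasing order of value, maintaining (a) and (b) for all prices defined so far. When $h$ slots are filled, the next UM, with value $v$, takes the highest $k\in\{1,\dots,h+1\}$ that maximizes $vx_k-P_k$. The bidders in slots $k,\dots,h$ move up by one.

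If the previous UM is in slot $k'$, then by (b) she weakly prefers slot $k'+1$ to all lower slots. The new UM has a higher value, so $k>k'$. Only VMs move, and $P_1,\dots,P_k$ and all earlier lines are unchanged. The new UM has utility at least $(v-v_{\pi_0})x_1>0$, which gives (a) for her.

Let $\ell$ be her line. We have $\ell(x_l)\le P_l$ for $l\le k$ by the choice of $k$. For $l>k$, the inequality in (b) holds for every UM by the definition of the new prices. Every line from below slot $k$ is at most $\ell$ at $x_k$. It also has a smaller slope, since that slope is either an earlier UM's value or at most $p_k$. So $\ell$ dominates these lines for $x\ge x_k$, which gives equality at $k+1$.

Finally, consider a VM with value $w$ who moves to slot $l>k$. By the tie-breaking, the old price $P_l$ exceeded $\ell(x_l)$. It therefore came from a VM in one of the old slots $k,\dots,l-1$, and so $wx_l>\ell(x_l)$. Every line now below her is dominated by $\ell$ or belongs to a VM of lower value. Hence (a) holds for her. ∎

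**Theorem 2.** *Let $\rho=\max_{3\le l\le K-1}x_l/x_{l-1}$, with $\rho=1$ if $K\le3$. Every market with distinct values has a sincere $\rho$-equilibrium, computable in polynomial time.*

*Proof.* Take the ranking of Lemma 3. A UM in slot $k$ with $1\le k<K$ bids $p_{k+1}$, and everyone else bids her value. By (a) and the equality in (b), such a UM's bid lies strictly between $p_k$ and her value. A VM in slot $k<K$ has value at most $p_{k+1}$. Therefore

$$\beta_0=p_1,\qquad p_k<\beta_k\le p_{k+1}\quad(1\le k<K),\qquad p_K<\beta_K. \tag{2}$$

So the bids induce the intended ranking, and (V) holds.

Consider a UM with value $v$ in slot $k\ge 1$. She pays at most $p_k$, so by (b) her utility satisfies $u\ge(v-p_l)x_l$ for all $l$. With (2), this gives (U) with factor 1. It also gives (D) with factor 1 whenever $\beta_{l-1}=p_l$.

Otherwise, slot $l-1$ holds a VM with a winning UM below her. This forces $3\le l<k\le K$, and then

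$$(v-\beta_{l-1})x_l\le \frac{x_l}{x_{l-1}}\,(v-p_{l-1})x_{l-1}\le\rho u .$$

Lemma 1 completes the proof. ∎

**Corollary 1.** *A CTR vector guarantees a sincere equilibrium in all markets with distinct values if and only if $K\le3$.*

If VMs in slots $1\le k<K$ could also bid $p_{k+1}$, GSP would charge exactly the prices $P$, and the profile would be an exact equilibrium. The restriction on overbidding is therefore essential to our negative results.

The next theorem determines when a single VM is enough to cause trouble.

**Theorem 3.** *A CTR vector guarantees a sincere equilibrium in all markets with distinct values and at most one VM if and only if*

$$x_k^2\le x_{k-1}x_{k+1}\qquad\text{for all }3\le k\le K-1. \tag{3}$$

*Proof.* Assume (3). The profile of Theorem 2 is an exact equilibrium unless the VM is in a slot $s$ with $2\le s\le K-2$. In that case let $w$ be her value, and set

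$$Q_{s+1}=wx_{s+1},\qquad Q_{l+1}=Q_l+v_{\pi_l}(x_{l+1}-x_l)\quad(s<l<K).$$

For $s<l<K$, change the bid of $\pi_l$ to $Q_{l+1}/x_{l+1}$. The prices $P_l$ obey the same recursion, so $P_l-Q_l$ is a nonnegative constant for $l>s$. In particular $Q_l/x_l<v_{\pi_l}$, so the bids remain increasing and admissible.

Every slot above $s$ now has the same discount relative to $P$, and the other slots have none. Thus no UM above $s$ prefers another slot at its current price, which implies (D) and (U) for her.

For a UM below $s$, with value $v$ and utility $u$, only (U) for $s<l<K$ needs a new argument. The UMs above $s$ have values above $v$, so

$$(v-\beta_l)x_{l+1}=vx_{l+1}-Q_{l+1}\le(v-w)x_{s+1}.$$

We also have $(v-w)x_s\le u$, by (U) for slot $s$. Using (3),

$$(v-\beta_l)x_l\le u\cdot\frac{x_{s+1}}{x_s}\cdot\frac{x_l}{x_{l+1}}\le u .$$

Conversely, suppose $x_{s+1}^2>x_sx_{s+2}$ for some $2\le s\le K-2$. Choose $\mu$ with

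$$\frac{x_1x_{s+2}}{x_{s+1}^2}<\mu<\frac{x_1}{x_s}.$$

Take an anchor of class UM, one VM with value $1-\mu$, and $K-1$ UMs with value 1. Suppose some ranking with sincere bids is stable.

If the VM is below slot $s$, the UM directly above her earns at most $\mu x_s<x_1$, contrary to (D). So slot 1 holds a UM with utility $x_1$. Since $\mu x_{s+1}>x_1$, condition (U) for this UM forces the VM into slot $s$.

Now (D) for the UM in slot $s+2$ and (U) for the UM in slot 1 give

$$(1-\beta_{s+1})x_{s+2}\ge\mu x_{s+1},\qquad (1-\beta_{s+1})x_{s+1}\le x_1.$$

Together these contradict the choice of $\mu$. Apply Lemmas 1 and 2. ∎

### Lower Bound on the Approximation Factor

From now on the CTRs are geometric with ratio $r$, and VMs may shade their bids. Shading costs a VM nothing as long as she keeps her slot, so it might restore equilibrium. We limit its effect by using pairs of VMs with close values. The upper member of a pair cannot bid below the value of the lower member.

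**Definition 4 (Ladder).** For $1\le\alpha<r$, an *$\alpha$-ladder* consists of an anchor, $m$ pairs of VMs, and $K-2m\ge1$ UMs. The VM values satisfy

$$0<w_1^-\le w_1<w_2^-\le w_2<\dots<w_m^-\le w_m.$$

Every UM value $v$ satisfies $v>w_m$ and $r(v-w_j)>\alpha(v-w_j^-)$ for all $j$.

In an $\alpha$-stable ranking, the pairs appear in order. Let $t_j$ be the slot of the higher-ranked member of pair $j$, and let $t_0=0$. For $j<m$, let $c_j$ count the UMs between slots $t_j$ and $t_{j+1}$, so that $t_{j+1}=t_j+c_j+2$. Call $j$ *open* if slot $t_j+1$ exists and holds a UM. Whenever that slot exists, put

$$Z_j=(1-\beta_{t_j})\,x_{t_j+1}.$$

This is the utility that a UM of value 1 would have there. Note that $Z_0=1$.

**Lemma 4.** *In every $\alpha$-stable ranking of an $\alpha$-ladder:*

*(a) $w_j^-\le\beta_{t_j}\le w_j$ for $j\ge1$;*

*(b) for some $0\le j\le m$, the lowest winning UM is in a slot at most $2j+2$ and pays at least $\beta_{t_j}$;*

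*(c) $m$ is open if $t_m<K$, and $j<m$ is open if $c_j\ge2$.*

*Proof.* Part (a) follows from (V) for the lower-ranked member of the pair. For (b), let $j$ be the number of complete pairs below that UM. The first claim of (c) is immediate.

Suppose $c_j\ge2$ and $j$ is not open. Then slot $t_j+1$ holds a member of pair $j+1$, and slots $t_j+2$ and $t_j+3$ hold UMs. By (V), the second of these UMs pays at least $w_{j+1}^-$. Let $v$ be her value. Condition (U) for slot $t_{j+1}$ gives $\alpha(v-w_{j+1}^-)\ge r(v-w_{j+1})$, contrary to Definition 4. ∎

**Theorem 4.** *Let the CTRs be geometric with ratio $r$, and let $m\ge2$ and $K\ge4m+1$. For every $1\le\alpha<r^{(m-1)/(m+1)}$, there is an open set of markets with no $\alpha$-equilibrium, sincere or not.*

*Proof.* Put $\epsilon=2/(m+1)$, so that $\alpha<r^{1-\epsilon}$ and $m\epsilon=2-\epsilon$. Take the ladder in which all $K-2m$ UMs have value 1 and

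$$w_j^-=w_j=1-r^{-(4-\epsilon)j}.$$

Suppose it has an $\alpha$-stable ranking. By Lemma 4(b), the lowest winning UM has utility at most $r^{-(4-\epsilon)j}r^{2j+1}\le r$. If $t_m=K$, the top slot offers her

$$r^{-(4-\epsilon)m}\,r^{K-1}\ge r^{2-\epsilon}>\alpha r,$$

contrary to (U). So $m$ is open.

For $j<m$ we have $Z_{j+1}/Z_j=r^{c_j-2+\epsilon}$. If $j+1$ is open, (D) gives $\alpha Z_{j+1}\ge Z_j$. Since $\alpha<r^{1-\epsilon}$, this forces $c_j\ge2$. Then $j$ is open and $Z_{j+1}\ge r^\epsilon Z_j$.

By downward induction, 0 is open and $Z_m\ge r^{2-\epsilon}$. The UM in slot 1 has utility 1, while moving to slot $t_m$ offers her $Z_m/r\ge r^{1-\epsilon}>\alpha$. This contradicts (U). Apply Lemmas 1 and 2. ∎

For $K\ge9$ and distinct values, the best guaranteed factor thus lies between $r^{1-O(1/K)}$ and $r$. The MPR ranking is asymptotically optimal in this sense. Since $r$ is arbitrary, no constant factor works for all CTR vectors, even with nine slots.

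### Random Markets

We next show that a large random market almost always contains a small ladder that the other bidders cannot interfere with.

**Theorem 5.** *Fix $r>1$ and $q\in(0,1)$. Let the CTRs be geometric with ratio $r$, and let $n=K+1$. Draw each value uniformly from $[0,1]$ and make each bidder a VM with probability $q$, all independently. Then an equilibrium exists with probability at most $Ce^{-cK}$, where $C,c>0$ depend only on $r$ and $q$.*

*Proof.* Scaling all values does not affect existence. We may therefore take the sorted values to be the partial sums of $n$ independent exponential spacings of mean 1, with independent classes.

Let $w_1<w_2<\cdots$ be the values of the VMs, with $w_j=0$ for $j\le0$. Put

$$\kappa=\frac r{r-1},\qquad S_0=0,\qquad S_j=\frac{S_{j-1}}r+w_j-w_{j-1}.$$

Summing the geometric series gives $\sum_jS_j\le\kappa\max_iv_i$.

*Step 1: in an equilibrium, every UM with value $v>w_j+\kappa S_j$ is ranked above VM $j$.* She does not have the lowest value, so she wins a slot. Suppose only $j-d$ VMs are below her, with $d\ge1$. By (V), she pays at least $w_{j-d-1}$. VM $j$ is at least $d$ slots above her and bids at most $w_j$. So (U) gives $(v-w_j)r^d\le v-w_{j-d-1}$. Hence

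$$(v-w_j)(r^d-1)\le w_j-w_{j-d-1}\le r^dS_j .$$

Since $r^d/(r^d-1)\le\kappa$, this is a contradiction.

*Step 2: a local obstruction.* Take the ladder of Theorem 4 with $m=2$, nine slots and $\alpha=1$. Let $y_1\le\dots\le y_9$ be its positive values. By Lemma 2, there is $\delta\in(0,y_1)$ such that no stable ranking exists when each $y_i$ is changed by at most $\delta$. Note that $\delta<1$.

Choose an integer $D\ge2$ with $r^D\ge8\kappa L/q$, where $L=D+11$. Cut the bidders, in increasing order of value, into blocks of $L$, ignoring any remainder. A block is *ready* if the bidder just before it is a VM $j$ with $S_j\le r^D$. It is a *trap* if the following hold.

1. Its first $D$ bidders are VMs, and the $D$ spacings preceding them sum to less than $\delta$. Call the last of them the *base*, and let $w$ be her value.
2. The next nine bidders have the classes of the ladder, and values within $\delta$ of $w+3\kappa y_1,\dots,w+3\kappa y_9$ respectively.
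3. The next bidder, called the *cap*, is a VM with value below $w+5\kappa$.
4. The last bidder's value exceeds the cap's by more than $7\kappa^2$.

Being a trap depends only on the block's own spacings and classes. It has a probability $\gamma>0$ that does not depend on $n$.

Suppose a ready block is a trap and an equilibrium exists. The base has $S\le1+\delta\le2$, and the cap has $S\le2+5\kappa\le7\kappa$. The five UMs in item 2 have values above $w+2\kappa$. By Step 1 and (V), the nine bidders of item 2 are ranked above the base, and every bidder of higher value than the cap is ranked above the cap. By (V), the nine are ranked below the cap, and every bidder of lower value than the base is ranked below the base.

So the nine bidders fill the nine slots directly above the base. By (V) for the preceding VM, the base bids some $b\in[w-\delta,w]$. Subtract $b$ from the nine values and bids, divide them by $3\kappa$, and replace the base by an anchor. Because the CTRs are geometric, (V), (D) and (U) still hold in the resulting nine-slot market. Its values are within $2\delta/(3\kappa)<\delta$ of the $y_i$, contrary to the choice of $\delta$.

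*Step 3: counting.* By Chernoff bounds, except with probability $e^{-\Omega(n)}$, the largest value is at most $2n$ and at least $qn/(2L)$ blocks are preceded by a VM. In that event, at most $2\kappa n/r^D\le qn/(4L)$ VMs have $S_j>r^D$. So at least $qn/(4L)$ blocks are ready.

Reveal the blocks in order. Readiness is determined by earlier blocks, so each ready block is a trap with conditional probability $\gamma$. The probability that at least $qn/(4L)$ blocks are ready and none of them is a trap is therefore at most $(1-\gamma)^{qn/(4L)}$. ∎

### Complexity of Deciding Existence

**Theorem 6.** *Given classes and rational values, not necessarily distinct, deciding whether an equilibrium exists is NP-complete, even for $x_k=2^{k-1}$. The same holds for sincere equilibria.*

*Proof.* For membership, guess the ranking. The bids must induce it and satisfy (D) and (U). In addition, no VM of positive value may gain a higher slot by bidding her value. These conditions, and sincerity if required, form a system of weak and strict linear inequalities in the bids. Its feasibility can be tested in polynomial time.

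For hardness we reduce from Numerical Matching with Target Sums, which is NP-complete (Garey and Johnson 1979, problem SP17). The input consists of positive integers $A_i,B_i,C_i$ for $1\le i\le N$, with $\sum A_i+\sum B_i=\sum C_i$. The question is whether the $A$'s and the $B$'s can be reordered so that $A_i+B_i=C_i$ for all $i$.

*Construction.* Let $H$ be the largest input number, and put

$$M=29H,\qquad m=2N,\qquad K=4m+2,\qquad \eta=\frac1{1000\,Mx_K}.$$

A UM with *deficit* $d$ has value $1-\eta d$. We use $N$ *A-bidders* with deficits $14(A_i+H)$, $N$ *B-bidders* with deficits $B_i$, and $2N+2$ *fillers* with deficit $M$. All deficits are at most $M$. So in any slot and at any price, a UM earns at most $0.001$ less than a UM of value 1 would.

Put $T_{2i-1}=14(C_i+H)$, and $T_j=18M$ for even $j$. Define

$$z_0=1,\qquad z_1=\tfrac32,\qquad z_{j+1}=z_j+\eta T_jx_{4j+1}\quad(1\le j<m).$$

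Then $1.5\le z_j<z_j+\eta\le1.52$ for $j\ge1$. Add an anchor and $m$ pairs of VMs with values

$$w_j^-=1-\frac{z_j+\eta}{x_{4j+1}},\qquad w_j=1-\frac{z_j}{x_{4j+1}}.$$

Each of the $K-2m$ UMs has a value $v$ with $v-w_j>w_j-w_j^-$, so this market is a 1-ladder. All numbers have polynomially many bits.

*An equilibrium yields a matching.* Put $z'_j=(1-\beta_{t_j})x_{4j+1}$. Then $z'_0=1$, and $z'_j\in[z_j,z_j+\eta]$ by Lemma 4(a).

By Lemma 4(b), the lowest winning UM earns at most $z'_j2^{1-2j}\le2$ for some $j$. If $t_m=K$, the top slot offers her at least $2z_m-0.001>2$. So $m$ is open.

If $j+1$ is open, then (D) gives $Z_{j+1}\ge Z_j$, because all values are at most 1. Now

$$\frac{Z_{j+1}}{Z_j}=2^{c_j-2}\,\frac{z'_{j+1}}{z'_j}\qquad\text{and}\qquad z'_{j+1}<2z'_j,$$

so $c_j\ge2$ and $j$ is open. By induction, every $j$ is open and $t_m\ge4m$. The UM in slot 1 earns at most 1. If $t_m>4m$, slot $t_m$ would offer her at least $z_m-0.001>1$. Hence $c_j=2$ for all $j<m$, and $t_j=4j$ and $Z_j=z'_j$ for all $j$.

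Fix $j=2i-1$. One UM is in slot $4j+1$, and the next is in a slot $l\in\{4j+2,4j+3\}$. Let $d$ be the deficit of the UM in slot $l$, and $d'$ that of the UM in slot $4j+5$. If $d\ge d'$, we add (D) for the moves from $l$ to $4j+1$ and from $4j+5$ to $l$:

$$z'_{j+1}-z'_j\ \ge\ \eta d\,(x_l-x_{4j+1})+\eta d'(x_{4j+5}-x_l)\ \ge\ \eta x_{4j+1}(d+14d').$$

If $d<d'$, then (D) for the move from $4j+5$ to $4j+1$ gives $z'_{j+1}-z'_j\ge15\eta d'x_{4j+1}$, so the same lower bound holds.

The left side is at most $\eta T_jx_{4j+1}+\eta$, and $x_{4j+1}\ge16$. Since deficits are integers,

$$d+14d'\le14(C_i+H)\le28H. \tag{4}$$

Thus $d'$ belongs to a B-bidder, and $d$ does not belong to a filler. The $N$ odd indices involve $2N$ different UMs. They use all B-bidders in the role of $d'$, and therefore all A-bidders in the role of $d$. After reordering, (4) reads $A_i+B_i\le C_i$. The totals agree, so equality holds for every $i$.

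*A matching yields a sincere equilibrium.* Suppose $A_i+B_i=C_i$ for all $i$. Put pair $j$ into slots $4j-1$ and $4j$. For $j=2i-1$, put A-bidder $i$ into slot $4j+2$ and B-bidder $i$ into slot $4j+5$. Fillers take the remaining slots.

We describe the bids through $Y_k=(1-\beta_{k-1})x_k$. A UM with deficit $d$ would earn $Y_k-\eta dx_k$ in slot $k$ at its current price. The anchor, the VMs and the top UM bid their values. This gives $Y_{4j+1}=z_j$ and, for $j\ge 1$, $Y_{4j}=(z_j+\eta)/2$. The other UMs bid so that

$$Y_{4j+3}=\tfrac12,\qquad Y_{4j+2}=z_j+\eta x_{4j+1}\cdot\begin{cases}14(A_i+H)&\text{if }j=2i-1,\\ 2M&\text{if }j\text{ is even.}\end{cases}$$

We have $\frac12\le Y_k\le1.53$ and $Y_{k+1}<2Y_k$ throughout. The lower bound shows that $\beta_0,\dots,\beta_{K-1}$ lie below $1-\eta M$, and the last inequality shows that they increase strictly. So the bids are admissible and induce the intended ranking.

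Every winning UM earns at least $0.999$. Moving up to a slot $l<K$ gives at most $Y_{l+1}/2<0.8$, and moving up to slot $K$ gives at most $0.001$. Moving down to a VM's slot gives less than $0.8$. Only downward moves to slots held by UMs remain.

Along these slots $Y$ increases. At each filler slot $k>1$, it exceeds its value at the previous UM slot by at least $\eta Mx_k$. Hence every UM weakly prefers a filler slot to all lower UM slots, which settles (D) for fillers.

For $j=2i-1$, slot $4j+1$ holds a filler. A-bidder $i$ is indifferent between that slot and her own. B-bidder $i$ has a smaller deficit, so she prefers slot $4j+2$ to slot $4j+1$. She is also indifferent between slot $4j+2$ and her own, because

$$Y_{4j+5}-Y_{4j+2}=14\eta B_ix_{4j+1}=\eta B_i(x_{4j+5}-x_{4j+2}).$$

So (D) holds for all UMs, and Lemma 1 gives a sincere equilibrium. ∎

## Related Work

The mixed model and MPR are due to Lv et al. (2023), who study truthful mechanisms and their welfare. The earlier model of Aggarwal et al. (2009) also contains both classes. They prove that bidder-optimal stable matchings exist in general position, and they suggest that this bears on the existence of equilibria in GSP. Our results show that stable matchings need not translate into GSP equilibria unless overbidding is allowed. The UM bids in Theorem 2 follow the classical construction of Edelman, Ostrovsky, and Schwarz (2007) and Varian (2007). Bachrach et al. (2016) and Hummel (2018) design hybrid payment rules for a transition from GSP to VCG, whereas we keep GSP unchanged.

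Other failures of equilibrium in GSP are known. Díaz et al. (2013) give examples without pure equilibria when bidders have hard budgets. Gomes and Sweeney (2014) show that efficient Bayes–Nash equilibria can fail to exist. Hashimoto (2010) examines how a non-strategic bidder can unsettle the efficient equilibrium, an idea close in spirit to our sincere VMs. Recent work on pacing and auto-bidding studies games in which one multiplier controls the bids on several items (Dütting et al. 2026; Filos-Ratsikas, Kokkalis, and Latifian 2026; Hansen, Li, and Nie 2026). Our setting has one auction, one ad per bidder, no budgets and no uncertainty, and either class alone always has an equilibrium.

## Conclusion

The two standard arguments for the stability of GSP do not survive mixing the classes. Without overbidding, pure equilibria can fail to exist. For geometric CTRs they are exponentially rare in the random markets we studied, and their existence is NP-complete to decide. This gives a reason to adopt MPR beyond truthfulness. Two questions remain open: the exact approximation factor for a fixed number of slots, and the welfare and revenue of GSP when the two classes use randomized strategies.

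## References

Aggarwal, G.; Muthukrishnan, S.; Pál, D.; and Pál, M. 2009. General auction mechanism for search advertising. In *WWW*. arXiv:0807.1297.

Bachrach, Y.; Ceppi, S.; Kash, I. A.; Key, P.; and Khani, M. R. 2016. Mechanism design for mixed bidders. In *WWW*.

Caragiannis, I.; Kaklamanis, C.; Kanellopoulos, P.; Kyropoulou, M.; Lucier, B.; Paes Leme, R.; and Tardos, É. 2015. Bounding the inefficiency of outcomes in generalized second price auctions. *Journal of Economic Theory* 156.

Díaz, J.; Giotis, I.; Kirousis, L.; Markakis, E.; and Serna, M. 2013. On the stability of generalized second price auctions with budgets. arXiv:1309.6474.

Dütting, P.; Li, Y.; Paes Leme, R.; Spendlove, K.; and Teng, Y. 2026. Autobidding equilibria in sponsored shopping. arXiv:2602.21966.

Edelman, B.; Ostrovsky, M.; and Schwarz, M. 2007. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. *American Economic Review* 97(1).

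Filos-Ratsikas, A.; Kokkalis, C.; and Latifian, M. 2026. Nash equilibria in auctions with pacing strategies: Complexity and inefficiency. arXiv:2609.34515.

Garey, M. R.; and Johnson, D. S. 1979. *Computers and Intractability*. W. H. Freeman.

Gomes, R.; and Sweeney, K. 2014. Bayes–Nash equilibria of the generalized second-price auction. *Games and Economic Behavior* 86.

Hansen, K. A.; Li, Y.; and Nie, X. 2026. Complexity of autobidding equilibria in GSP sponsored shopping. arXiv:2610.13716.

Hashimoto, T. 2010. Equilibrium selection, inefficiency, and instability in Internet advertising auctions. Working paper.

Hummel, P. 2018. Hybrid mechanisms for Vickrey–Clarke–Groves and generalized second-price bids. *International Journal of Game Theory* 47.

Lv, H.; Zhang, Z.; Zheng, Z.; Liu, J.; Yu, C.; Liu, L.; Cui, L.; and Wu, F. 2023. Utility maximizer or value maximizer: Mechanism design for mixed bidders in online advertising. In *AAAI*. arXiv:2211.16251.

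Varian, H. R. 2007. Position auctions. *International Journal of Industrial Organization* 25(6).

Wilkens, C. A.; Cavallo, R.; and Niazadeh, R. 2017. GSP: The Cinderella of mechanism design. In *WWW*. arXiv:1701.05946.
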